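# The Triangulation Walk Mixes in $O(n^2)$ Steps

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Glauber dynamics for triangulations of a convex $n$-gon repeatedly flips a random diagonal. Comparison with a chain on Dyck paths shows that it mixes in $O(n^5\log n)$ steps, and the best bound in the literature is $n^{5/2}$ times a power of $\log n$.

We prove that the lazy flip chain mixes in $O(n^2)$ steps from every starting triangulation, both in variation distance and in relative pointwise distance. We also show that its logarithmic Sobolev constant is $\Omega(n^{-2})$, and that after $t$ steps, for $1\le t\le n^2$, no triangulation has more than $e^{O(n^2/t)}$ times its stationary probability. The proof starts by comparing rotations of the polygon with local moves, using summation by parts in place of canonical paths.

## 1 Introduction

Triangulations of a convex polygon are a standard test for methods of bounding mixing times. They are counted by the Catalan numbers, they decompose recursively, and they carry a natural local Markov chain: choose a diagonal at random and replace it by the other diagonal of the surrounding quadrilateral. The same chain can be described as the rotation walk on binary trees, or as the random walk on the associahedron.

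Molloy, Reed and Steiger [12] proved a polynomial upper bound on its mixing time and a lower bound of $\Omega(n^{3/2})$. Aldous conjectured that the relaxation time has order $n^{3/2}$ (see [1, 3]). McShine and Tetali [11] combined the comparison theorem of Diaconis and Saloff-Coste [7] with Wilson's analysis of Dyck paths [17] to obtain $\tau(\epsilon)=O(n^5\log(n/\epsilon))$. This is one of the two main applications of comparison presented by Randall and Tetali [13, Theorem 6]. Eppstein and Frishberg [8] lowered the bound to $O(n^3\log^3n)$ with a recursive multicommodity flow. Most recently, Alev, Frishberg, Sarantis and Tetali [3] obtained $\tilde O(n^{5/2})$ for the relaxation time, the inverse log-Sobolev constant and the mixing time. (The first version of [3] and its conference version announced $\tilde O(n^2)$. The revision of December 2026 reports an error and withdraws that claim.) For a different chain on trees, which moves a leaf to an arbitrary edge, Féray and Teyssier [9] have shown that the mixing time has order $n^2$.

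In this paper we prove that the lazy flip chain $P$, with uniform stationary distribution $\pi$, satisfies
$$\tau(\epsilon)=O\big(n^2\log(2/\epsilon)\big),\qquad 0<\epsilon<1 .$$
More precisely, Theorem 10 gives an absolute constant $C$ such that, for all $n\ge4$ and all triangulations $T,T'$ of the $n$-gon,
$$\frac{P^t(T,T')}{\pi(T')}\le e^{Cn^2/t}\quad(1\le t\le n^2),\qquad\quad \Big|\frac{P^t(T,T')}{\pi(T')}-1\Big|\le Ce^{-t/(Cn^2)}\quad(t\ge n^2).$$
This improves [3] by a factor of $\sqrt n$, removes the logarithms, and holds in a stronger distance. None of the earlier mixing bounds is used in the proof.

As in [13], we compare flips with a non-local move. Here the move is rotation of the polygon. We code a triangulation by particles on a cycle and interpolate between the identity and a rotation by moving particles independently. The derivative along this interpolation is an average of discrete contour integrals $\oint u\,dv$, which Stokes' formula bounds by a Dirichlet form. It follows that a very slowly varying function has almost no correlation with the tree spanned by a bounded number of random sides. Conditioning on one random triangle then gives the spectral gap. Finally, we prove a logarithmic Sobolev inequality at every scale. This avoids the factors $\log(1/\pi_*)$ and $\log\log(1/\pi_*)$ discussed in [13], where $\pi_*$ is the least stationary probability.

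Several ingredients have precedents. The particle code is a cyclic Łukasiewicz code, and the clusters of Section 3.3 come from the classical cycle expansion of Bose–Einstein statistics. The bilinear estimate proved there is a sector condition in the spirit of Varadhan [16]. Section 4.2 uses a version of Rémy's growth procedure [14]; Caraceni and Stauffer [4] used tree growth in a different way to study flips of quadrangulations. The median triangle of Section 4.3 was studied by Aldous [2]. Decomposition at a central triangle appears in [12, 8, 3], and [3] applies it to entropy. The passage from a family of logarithmic Sobolev inequalities to pointwise bounds goes back to Davies and Simon [6].

Section 2 collects definitions and standard facts. Section 3 treats rotations, Section 4 the spectral gap, and Section 5 entropy and the mixing time.

## 2 The flip chain and functional inequalities

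Throughout, $C$ denotes a positive absolute constant and $C_r$ a constant depending only on $r$. Their values may change from line to line.

**• mixing time and the Dirichlet form**

Label the vertices of a convex $n$-gon counterclockwise by $\mathbb Z_n$. Let $\Omega_n$ be the set of its triangulations and $\pi$ the uniform distribution. Write $T^e$ for the result of flipping the diagonal $e$ of $T$. For $n\ge4$ the lazy flip chain is
$$P(T,T^e)=\frac1{2(n-3)},\qquad P(T,T)=\frac12 .$$
Its mixing time $\tau(\epsilon)$ is the first time at which the variation distance from $\pi$ is at most $\epsilon$ for every starting state.

Unless stated otherwise, $T$ has distribution $\pi$. For $f:\Omega_n\to\mathbb R$ put
$$\nabla_ef(T)=f(T^e)-f(T),\qquad \mathcal E(f)=\frac12\,\mathrm E\sum_{e\in T}(\nabla_ef)^2 .$$
The Dirichlet form of $P$ is $\mathcal E(f)/(2(n-3))$. We write $\mathrm{Ent}\,g=\mathrm E[g\log g]-\mathrm Eg\log\mathrm Eg$. Rothaus' inequality [15] states that, on any probability space,
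$$\mathrm{Ent}\,f^2\le \mathrm{Ent}\,(f-\mathrm Ef)^2+2\,\mathrm{Var}f .$$

**• triangulations and trees**

The dual tree of $T$ has the triangles as internal nodes and the sides of the polygon as leaves. We root it at the side joining $-1$ and $0$. The *median* of three distinct sides is the triangle where the paths between them meet.

Let $c_m=\frac1m\binom{2m-2}{m-1}$ be the number of binary trees with $m$ leaves. Then $|\Omega_n|=c_{n-1}$, and $c_m$ is asymptotic to a constant times $4^mm^{-3/2}$. A triangle $\Delta$ divides the boundary into three *arcs*. If these have $x,y,z$ sides, then
$$\Pr(\Delta\in T)=\frac{c_xc_yc_z}{c_{n-1}}\asymp\Big(\frac n{xyz}\Big)^{3/2}.\tag{1}$$

**Lemma 1** *(i) If one of the two boundary paths between distinct sides $s,s'$ has $j$ vertices, the expected number of diagonals of $T$ separating $s$ from $s'$ is at most $C\sqrt j$.*

*(ii) The expected number of triangles separated from a given side by exactly $h$ diagonals is at most $C(h+1)$.*

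**Proof.** (i) A diagonal whose shorter arc has $x$ sides is present with probability $c_xc_{n-x}/c_{n-1}\le Cx^{-3/2}$. If it separates $s$ from $s'$, it has an endpoint among the $j$ vertices, and its shorter arc contains $s$ or $s'$. There are at most $2\min(x,j)$ such diagonals. Sum over $x$.

(ii) Put $m=n-1$. Cutting along the path from the side to the triangle leaves $h$ left–right choices and a sequence of $h+1$ binary trees with $m$ leaves in all. The number of such sequences is
$$\frac{h+1}{2m-h-1}\binom{2m-h-1}{m}\le C(h+1)2^{2m-h}m^{-3/2},$$
since $h+1\le m$. Multiply by $2^h/c_m$. □

**• conditioning on a dissection**

A set $D$ of noncrossing diagonals divides the polygon into *cells*. The *size* $|R|$ of a cell is the number of triangles in any triangulation of it. Given $D\subseteq T$, the cells are triangulated independently and uniformly. Write $\mathrm{Var}_R$ and $\mathrm{Ent}_R$ for variance and entropy over the triangulation of $R$, with the rest of $T$ fixed. Subadditivity for product measures (see [10]) gives
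$$\mathrm{Var}(f\mid D\subseteq T)\le\sum_R\mathrm E[\mathrm{Var}_Rf\mid D\subseteq T],\qquad \mathrm{Ent}(f^2\mid D\subseteq T)\le\sum_R\mathrm E[\mathrm{Ent}_Rf^2\mid D\subseteq T].\tag{2}$$

## 3 Rotating the polygon

Let $S$ rotate a triangulation by one step. We compare $S$ with the following enlarged set of local moves.

For $k\ge1$ and $l\ge0$, take a polygon with vertices
$$s_{k+1},\dots,s_1,\ x,\ y_0,\dots,y_l$$
in counterclockwise order, and define two triangulations of it:

- $\alpha_{k,l}$ is the fan at $x$, with diagonals $(s_i,x)$ for $2\le i\le k+1$ and $(x,y_j)$ for $1\le j\le l$;
- $\beta_{k,l}$ has diagonals $(s_i,y_0)$ for $1\le i\le k$ and $(s_k,y_j)$ for $1\le j\le l$.

A *copy* in $T$ of a triangulated polygon is an injection of its vertices into $\mathbb Z_n$ that preserves cyclic order and sends triangles to triangles of $T$. A *fan move* replaces a copy of $\alpha_{k,l}$ by $\beta_{k,l}$. Writing $T'$ for the result, put
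$$\mathcal F(f)=\mathrm E\sum_{k,l}\ \sum_{\text{copies of }\alpha_{k,l}\text{ in }T}(f(T')-f(T))^2 .$$

### 3.1 A particle code

A *configuration* is a function $\zeta:\mathbb Z_n\to\{0,1,\dots\}$ with total mass $|\zeta|\le n-3$. Extend it periodically to $\mathbb Z$, and choose an integer height function with
$$H(y)-H(y-1)=1-\zeta(y).$$
Thus $H$ rises by at most one at each step, and by $n-|\zeta|\ge3$ over a period. Call a pair $x<y$ a *link* if
$$H(z)>H(x)\ \text{ for }x<z<y,\qquad H(y)\le H(x)+1 .$$
Every pair $(x,x+1)$ is a link. Every link has $y<x+n$, since otherwise $H(y)\ge H(y-n)+3\ge H(x)+3$. Let $\Gamma(\zeta)$ be the set of links modulo translation by $n$.

For $h\le H(y)$ put $a(y,h)=\max\{x\le y:H(x)\le h\}$. This point has height exactly $h$. The links ending at $y$ are therefore the $\zeta(y)+1$ pairs
$$(a(y-1,h),\,y),\qquad H(y)-1\le h\le H(y-1).\tag{3}$$

Now take a triangulation $T$ with a marked triangle. Orient each diagonal as $(x,y)$, with $x<y<x+n$, so that the marked triangle lies outside the polygon $x,x+1,\dots,y$. Orient the sides as $(x,x+1)$. The *code* of the marked triangulation is the configuration $\eta$ in which $\eta(y)$ counts the diagonals ending at $y$.

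Let $(x,y)$ be an oriented diagonal and $x<z<y$. The diagonals ending in $(x,z]$ lie within $[x,z]$, so there are at most $z-x-1$ of them. At least $y-x-1$ diagonals end in $(x,y]$. Hence $(x,y)$ is a link of $\eta$. By (3) there are $2n-3$ links, so the links are exactly the oriented diagonals and sides. These determine $T$ and the marked triangle. Since $(n-2)c_{n-1}=\binom{2n-4}{n-3}$, the code is a bijection onto the configurations of mass $n-3$. It commutes with rotation.

Write $\delta_x$ for a single particle at $x$.

**Lemma 2** *Let $k\ge1$, $|\zeta|=n-3-k$ and $(x,y)\in\Gamma(\zeta)$. The triangulation coded by $\zeta+k\delta_y$ is obtained from the one coded by $\zeta+k\delta_x$ by a fan move with this $k$, this $x$, and $y_0=y$.*

**Proof.** Let $\eta=\zeta+k\delta_x$ code $T$ with marked triangle $\Delta$. Whether $(x,y)$ is a link depends only on the particles in $(x,y]$, so $(x,y)$ is an oriented diagonal or side of $T$.

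Turn around $x$ from the side $(x,x+1)$ to the side $(x-1,x)$. We first meet the links starting at $x$, and then the $\eta(x)+1\ge k+1$ links ending at $x$. Let $y=y_0,\dots,y_l$ be the neighbors of the first kind from $y$ onward, and let $s_{k+1},\dots,s_1$ be the next $k+1$ neighbors. Together with $x$ they span a copy of $\alpha_{k,l}$. The triangle $\Delta$ either equals $s_{k+1}xy_l$ or lies across the segment $y_ls_{k+1}$ from this copy.

Perform the fan move. In the first case, transfer the mark to $s_{k+1}s_ky_l$. The unchanged diagonals keep their orientations. The old and new diagonals are oriented as written in the definitions of $\alpha_{k,l}$ and $\beta_{k,l}$. So $x$ loses $k$ particles, $y_0$ gains $k$, and nothing else changes. □

### 3.2 Summation by parts

For $u:\mathbb Z_n\to\mathbb R$ put
$$\|u\|_\zeta^2=\sum_{(x,y)\in\Gamma(\zeta)}(u(x)-u(y))^2 .$$
The next lemma is a discrete form of the inequality $|\oint u\,dv|\le\|\nabla u\|_2\|\nabla v\|_2$. It is important that the two energies may be measured on different, nearby graphs.

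**Lemma 3** *Let $k\ge1$ and $|\zeta|=n-3-k$. Let $\zeta'$ be obtained from $\zeta$ by moving $b(x)$ particles from $x$ to $x+1$, simultaneously for all $x$, where $0\le b(x)\le\zeta(x)$. Then for all $u,v:\mathbb Z_n\to\mathbb R$,*
$$\Big|\sum_{x\in\mathbb Z_n}u(x)\,(v(x+1)-v(x))\Big|\le10k\,\|u\|_\zeta\|v\|_{\zeta'} .$$

**Proof.** Write $U=\|u\|_\zeta\|v\|_{\zeta'}$. Sums over sites run over one period. The function $H'=H+b$ is a height function for $\zeta'$, and
$$H'(y+1)-1\le H(y)\le H'(y).\tag{4}$$
Define $a'$ from $H'$ as $a$ was defined from $H$. Put
$$p(x)=a(x-1,H(x)-1),\qquad q(x)=\min\{y>x:H(y)\le H(x)\},$$
and call $x$ *central* if $q(x)=\infty$. There is one central point at each height, hence $k+3$ in each period, and $p$ sends each central point to the preceding one.

Let $du(x)=u(x)-u(p(x))$. By (3), $\sum_xdu(x)^2\le\|u\|_\zeta^2$. The points with $q(x)=y$ are the points $a(y-1,h)$ with $H(y)\le h\le H(y-1)$, and $p(a(y-1,h))=a(y-1,h-1)$. Telescoping gives
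$$u(y)-u(y-1)=du(y)-\sum_{x:\,q(x)=y}du(x).$$
Multiply by $v(y)$ and sum. Up to sign, the sum in the lemma equals
$$\sum_xdu(x)\,v(x)-\sum_{x\text{ not central}}du(x)\,v(q(x)).\tag{5}$$
We make two substitutions in (5).

First, let $\phi(x)=a'(x,H(x))$. By (3) and (4), both $(x,x+1)$ and $(\phi(x),x+1)$ are links of $\zeta'$. By Cauchy–Schwarz, replacing $v(x)$ by $v(\phi(x))$ in the first sum changes it by at most $2U$.

Second, for noncentral $x$ with $q(x)=y$, put $q'(x)=y$ if $H'(y)\le H(x)$, and $q'(x)=y+1$ otherwise. For fixed $y$, the values $du(x)$ in the second case telescope to
$$u\big(a(y-1,H'(y)-1)\big)-u(p(y)).$$
By (3) and (4), both of these points are joined to $y$ by links of $\zeta$ ending at $y$. So replacing $v(q(x))$ by $v(q'(x))$ changes the second sum by at most $2U$.

We are left with
$$\sum_{x\text{ not central}}du(x)\big(v(\phi(x))-v(q'(x))\big)+\sum_{x\text{ central}}du(x)\,v(\phi(x)).\tag{6}$$
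In the first sum, $(\phi(x),q'(x))$ is a link of $\zeta'$. Indeed, $H'(\phi(x))=H(x)$, and $H'>H(x)$ strictly between the two points. Also $H'(q'(x))\le H(x)+1$, by the definition of $q'$ or by (4). This link determines $H(x)$ and leaves two choices for $y=q(x)$, after which $x=a(y-1,H(x))$ is determined. Thus each link occurs at most twice, and the first sum is at most $2U$ in absolute value.

In the second sum of (6), the numbers $du(x)$ add up to zero, and their absolute values add up to at most $\sqrt{k+3}\,\|u\|_\zeta$. Since $H'\ge H$, each $\phi(x)$ here is central for $\zeta'$. Those central points form a cycle of $k+3$ links, on which $v$ varies by at most $\sqrt{k+3}\,\|v\|_{\zeta'}$. The second sum is therefore at most $(k+3)U$ in absolute value. The total is at most $(k+9)U\le10kU$. □

### 3.3 Comparing rotations with fan moves

**Proposition 4** *For every $n\ge3$, $f:\Omega_n\to\mathbb R$ and $j\ge0$,*
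$$\mathrm E\big(f(S^jT)-f(T)\big)^2\le20\,j\,\mathcal F(f).$$

**Proof.** We first show that for all $f$ and $g$,
$$\big|\mathrm E\big[g(T)\,(f(ST)-f(T))\big]\big|\le10\sqrt{\mathcal F(f)\mathcal F(g)} .\tag{7}$$
Regard $f$ and $g$ as functions of the code that ignore the mark. Let $Z_k$ be the number of configurations of mass $n-3-k$.

We represent a configuration by clusters. Let $\xi_{x,k}$ be the number of clusters of $k$ particles at $x$, and give the array $\xi$ the weight
$$W(\xi)=\prod_{x,k}\frac{k^{-\xi_{x,k}}}{\xi_{x,k}!}.$$
Since $\exp(\sum_kz^k/k)=1/(1-z)$, the arrays representing any given configuration have total weight one. Choosing an array of mass $n-3$ with probability $W(\xi)/Z_0$ therefore produces a uniform code $\eta$. Given the number of clusters of each size, their positions are independent and uniform.

Move each cluster one step forward, independently with probability $s$, and call the result $\eta^s$. This configuration is again uniform. Put $\Psi(s)=\mathrm E[g(\eta)f(\eta^s)]$. The left side of (7) is $|\Psi(1)-\Psi(0)|$.

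The derivative $\Psi'(s)$ is the expected sum, over clusters, of the difference between moving that cluster and leaving it in place. Removing a cluster of size $k$ at $x$ from $\xi$ leaves an array $\xi^-$ with $\xi_{x,k}W(\xi)=W(\xi^-)/k$. Hence
$$\Psi'(s)=\sum_{k=1}^{n-3}\frac{Z_k}{kZ_0}\,\mathrm E_k\sum_xg(\zeta+k\delta_x)\big(f(\zeta'+k\delta_{x+1})-f(\zeta'+k\delta_x)\big).$$
Under $\mathrm E_k$, the pair $(\zeta,\zeta')$ is constructed like $(\eta,\eta^s)$ but with mass $n-3-k$. In particular each of $\zeta,\zeta'$ is uniform, and the pair satisfies the hypothesis of Lemma 3. That lemma and Cauchy–Schwarz give $|\Psi'(s)|\le10\sqrt{\mathcal G(f)\mathcal G(g)}$, where
$$\mathcal G(f)=\frac1{Z_0}\sum_k\ \sum_{|\zeta|=n-3-k}\ \sum_{(x,y)\in\Gamma(\zeta)}\big(f(\zeta+k\delta_x)-f(\zeta+k\delta_y)\big)^2 .$$
By Lemma 2, each term corresponds to a marked triangulation together with a fan move, and these determine $k,\zeta,x,y$. As $Z_0=(n-2)|\Omega_n|$, we get $\mathcal G\le\mathcal F$. This proves (7).

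Finally,
$$\mathrm E\big(f(S^jT)-f(T)\big)^2=-2\sum_{i=0}^{j-1}\mathrm E\big[f(T)\,(f(S^{i+1}T)-f(S^iT))\big].$$
Apply (7) to each term, using $\mathcal F(f\circ S^i)=\mathcal F(f)$. □

**Remark 1.** The ratio $\mathcal F(f)/\mathcal E(f)$ is not bounded uniformly in $n$, as the indicator of a fan shows. Section 4.2 gets around this by first smoothing $f$.

## 4 The spectral gap

### 4.1 Patterns

Let $3\le r\le n$, and let $X$ be a set of $r$ sides containing the root. Take the part of the dual tree spanned by $X$ and suppress its nodes of degree two. The result is dual to a triangulation $T|_X\in\Omega_r$, which we call the *pattern* of $X$.

Conversely, every pair $(T,X)$ with pattern $\sigma$ arises uniquely by attaching a finite sequence of *branches* along each of the $2r-3$ edges of the dual tree of $\sigma$. A branch is a binary tree, possibly a single leaf, attached on the left or on the right. The number of such pairs does not depend on $\sigma$. So if $X$ is uniform and independent of $T$, then $T|_X$ is uniform. Put
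$$\bar f(\sigma)=\mathrm E\big[f(T)\ \big|\ T|_X=\sigma\big].$$

**Lemma 5** *For $3\le r\le n$, $\sigma\in\Omega_r$ and $f:\Omega_n\to\mathbb R$, we have $(\bar f(\sigma)-\mathrm Ef)^2\le C_r\,n\,\mathcal F(f)$.*

**Proof.** By a *subtree* we mean an internal node of the rooted dual tree together with all its descendants. A subtree with $j$ leaves is a triangulated $(j+1)$-gon, whose remaining side we call its *base*. Consider the operation that rotates a subtree by one step, so that its first leaf becomes its base.

These operations connect $\Omega_r$. Indeed, some triangle contains two sides of the polygon, so we can rotate the whole tree until its first leaf is a child of the top node. Repeating this in the subtree at the other child leads to a fixed fan. Since the average of $\bar f$ is $\mathrm Ef$, it suffices to bound $(\bar f(\sigma)-\bar f(\sigma'))^2$ when $\sigma'$ comes from $\sigma$ by one operation, on a subtree with $j$ leaves.

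Suppose $T|_X=\sigma$. Let $X_1\subset X$ correspond to these $j$ leaves, and put $X_0=X\setminus X_1$. Let $\mathcal R(T,X_0)$ be the family of maximal subtrees of $T$ having no leaf in $X_0$. (If $X_0$ is just the root, its only member is the whole polygon.) One member $R$ contains $X_1$.

Mark the base of $R$ and the sides in $X_1$. Rotate the triangulation of $R$, with its marks, until the first side of $X_1$ becomes the base. Let the other $j$ marked sides replace $X_1$. This gives a pair $(T',X')$ with pattern $\sigma'$. The map is a bijection between pairs with pattern $\sigma$ and pairs with pattern $\sigma'$; its inverse rotates the last marked side to the base.

The triangulation $T'$ depends only on $T$, $R$ and the first element of $X_1$. Writing $S_R$ for rotation within $R$, we get
$$\sum_{(T,X):\,T|_X=\sigma}(f(T')-f(T))^2\le n^{j-1}\sum_{X_0}\sum_T\sum_{R\in\mathcal R(T,X_0)}\ \sum_{i=0}^{n-1}\big(f(S_R^iT)-f(T)\big)^2 .$$
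Whether $R$ belongs to $\mathcal R(T,X_0)$ does not depend on the triangulation inside $R$, so Proposition 4 applies within $R$. The members of $\mathcal R(T,X_0)$ are disjoint, and a fan move in one of them is a fan move of $T$. For fixed $X_0$, the three inner sums therefore total at most $10n^2|\Omega_n|\mathcal F(f)$.

There are at most $n^{r-1-j}$ choices of $X_0$, so the right side is at most $10n^r|\Omega_n|\mathcal F(f)$. The left side has $|\Omega_n|\binom{n-1}{r-1}/|\Omega_r|$ terms. Jensen's inequality completes the proof. □

### 4.2 From fan moves to flips

**Proposition 6** *For $3\le r\le n$, $\sigma\in\Omega_r$ and $f:\Omega_n\to\mathbb R$,*
$$(\bar f(\sigma)-\mathrm Ef)^2\le C_r\Big(n\,\mathcal E(f)+\frac{\mathrm Ef^2}n\Big).$$

**Proof.** We enlarge $T$ at random. Independently along each edge of its dual tree, repeat the following step: stop with probability $1/2$, and otherwise attach a branch on a uniformly chosen side. Each branch is an independent Galton–Watson tree in which a node has two children with probability $1/4$ and none otherwise. The law of this sequence is the same from either end of the edge.

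Call the result $\tilde T\in\Omega_N$, and let $Y$ be the set of original leaves, so that $\tilde T|_Y=T$. An edge receives one branch on average, and a branch has $3/2$ leaves on average. Thus $\mathrm EN\le4n$. A step attaches a specified branch with $m$ leaves on a specified side with probability $(3/16)^m$. Hence the probability of $(\tilde T,Y)$ depends only on $N$. Given $N$, the triangulation $\tilde T$ and the set $Y$ are therefore independent and uniform, with $Y$ ranging over the sets of $n$ sides that contain the root. Define
$$g_N(\tilde T)=\mathrm E_Yf(\tilde T|_Y),\qquad \tilde T\in\Omega_N .$$

**Claim.** *Averaging over $N$, we have $\mathrm E\,\mathcal F(g_N)\le C\mathcal E(f)$.*

Let $\omega$ be a set of $j$ nodes of the infinite rooted binary tree that is closed under taking parents. Say that $\omega$ *fits* a rooted binary tree if all its nodes are internal nodes of that tree. It fits a branch with probability $4^{-j}$. Now fix $T$ and a directed edge of its dual tree, and consider the enlarged tree grown from this edge and everything beyond it. Let $A(\omega)$ be the supremum, over $T$ and the edge, of the probability that $\omega$ fits this tree. Put $A(\emptyset)=1$.

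Let $\omega_1,\omega_2$ be the parts of $\omega$ below the two children of its root, with $j_1,j_2$ nodes. Conditioning on the first step along the edge gives
$$A(\omega)\le\tfrac12A(\omega_1)A(\omega_2)+\tfrac14\,4^{-j_1}A(\omega_2)+\tfrac14\,4^{-j_2}A(\omega_1).$$
With $\lambda=13/16$, induction shows that $A(\omega)\le\lambda^{j-1}$. This is trivial for $j\le1$. If exactly one part is empty, the right side is at most $(\frac34+\frac1{16})\lambda^{j-2}=\lambda^{j-1}$. If neither is empty, it is at most $\frac58\lambda^{j-3}\le\lambda^{j-1}$.

For each $(k,l)$, let $m=k+l+1$ be the number of triangles of $\alpha_{k,l}$. Fix a sequence of at most $m$ flips from $\alpha_{k,l}$ to $\beta_{k,l}$. Such a sequence exists because any triangulation other than the fan at $x$ has a flip that increases the degree of $x$. Apply Cauchy–Schwarz along this sequence to each term of $\mathcal F(g_N)$.

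Consider a step that flips the diagonal $d$ of an intermediate triangulation $\gamma$. Replacing a copy of $\alpha_{k,l}$ by $\gamma$ is a bijection on pairs consisting of a triangulation and a copy. So this step contributes
$$m\,\mathrm E\sum_{\tilde e\in\tilde T}\#\{\text{copies of }\gamma\text{ in }\tilde T\text{ sending }d\text{ to }\tilde e\}\;(\nabla_{\tilde e}\,g_N)^2 .\tag{8}$$
By Jensen's inequality,
$$(\nabla_{\tilde e}\,g_N)^2\le\mathrm E_Y\big(f(\tilde T^{\tilde e}|_Y)-f(\tilde T|_Y)\big)^2 .$$
The difference on the right vanishes unless all four parts of the tree around the quadrilateral of $\tilde e$ meet $Y$. In that case $\tilde e$ corresponds to a diagonal $e$ of $T$ whose dual edge received no branch, and the difference is $\nabla_ef(T)$.

Now average over $N$, and condition on $T$ and on $e$ receiving no branch. There are two orientations in which to send $d$ to $\tilde e$. For each, a copy exists only if four specified sets, with $m-2$ nodes in all, fit four independently enlarged trees. This has probability at most $\lambda^{m-6}$. So the average of (8) is at most $4m\lambda^{m-6}\mathcal E(f)$. For each $m$ there are fewer than $m$ pairs $(k,l)$, each with at most $m$ steps. Since $\sum_mm^3\lambda^m<\infty$, the claim follows.

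By Markov's inequality, we can fix $N$ with $n\le N\le12n$ and $\mathcal F(g_N)\le C\mathcal E(f)$. Since $\mathrm Eg_N=\mathrm Ef$, Lemma 5 gives
$$(\bar g_N(\sigma)-\mathrm Ef)^2\le C_r\,n\,\mathcal E(f).$$

It remains to compare $\bar g_N$ with $\bar f$. Let $\mu_\sigma(T)$ be the fraction of sets $X$ with $T|_X=\sigma$. Then
$$\bar f(\sigma)-\bar g_N(\sigma)=|\Omega_r|\;\mathrm E\big[f(\tilde T|_Y)\,\big(\mu_\sigma(\tilde T|_Y)-\mu_\sigma(\tilde T)\big)\big].$$
Given $\tilde T$, the variable $\mu_\sigma(\tilde T|_Y)$ has mean $\mu_\sigma(\tilde T)$ and variance at most $Cr^2/n$. To see the variance bound, draw two independent samples $X,X'$, either from $Y$ or from all $N$ sides. In both cases they share a non-root side with probability at most $Cr^2/n$, and conditionally on sharing none they have the same joint law. Cauchy–Schwarz now gives $(\bar f(\sigma)-\bar g_N(\sigma))^2\le C_r\mathrm Ef^2/n$. □

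### 4.3 Conditioning on a median triangle

**Theorem 7** *For every $n\ge3$ and $f:\Omega_n\to\mathbb R$, we have $\mathrm{Var}f\le Cn\,\mathcal E(f)$.*

**Proof.** Let $t_n$ be the least constant for which $\mathrm{Var}f\le t_n\mathcal E(f)$ on $\Omega_n$. It is finite because flips connect $\Omega_n$. Suppose that $t_n/n$ is unbounded. Then there is a sequence of values of $n$ along which $t_n/n\to\infty$ and $t_m/m\le t_n/n$ for all $3\le m\le n$. All limits in $n$ below are along this sequence.

Choose $f$ with $\mathrm Ef=0$, $\mathrm Ef^2=1$ and $\mathcal E(f)=1/t_n$. By Proposition 6,
$$\bar f(\sigma)\to0\quad\text{for every fixed pattern }\sigma.\tag{9}$$
Let $M$ be the median of three uniformly chosen distinct sides. A triangle $\Delta\in T$ with arcs of lengths $x,y,z$ is chosen with probability
$$w(\Delta)=xyz\Big/\binom n3\le\frac29+o(1).$$
Given $M$, the triangulation is uniform among those containing $M$. Put $g(M)=\mathrm E[f\mid M]$, so that
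$$1=\mathrm E\,\mathrm{Var}(f\mid M)+\mathrm Eg^2 .$$
We show that the two terms are at most $5/7+o(1)$ and $2/9+o(1)$. Since $5/7+2/9=59/63$, this is a contradiction.

*The first term.* For a diagonal $e$ and a triangle $\Delta$ of $T$, let $z_e(\Delta)$ be the length of the arc of $\Delta$ in the direction of $e$. By (2) and the choice of $n$,
$$\mathrm E\,\mathrm{Var}(f\mid M)\le\frac{t_n}{2n}\,\mathrm E\sum_{e\in T}(\nabla_ef)^2\sum_{\Delta\in T}w(\Delta)\,(z_e(\Delta)+1).$$
Let $\Phi(s)=s^2/2-2s^3/3+2s^4/7$, which is nonnegative. For $x,y\ge0$ and $s=x+y$,
$$\Phi(s)-\Phi(x)-\Phi(y)=xy\big(1-2s+\tfrac27(4s^2-2xy)\big)\ge xy(1-s)^2,$$
because $xy\le s^2/4$. Root the dual tree at the midpoint of the edge dual to $e$. Sum this inequality over the root and all internal nodes, taking $x,y$ to be the fractions of leaves below the two children. The left sides telescope to at most $\Phi(1)=5/42$. Hence, for every $T$ and $e$,
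$$\sum_{\Delta\in T}w(\Delta)z_e(\Delta)\le\frac5{42}\,n^4\Big/\binom n3=\Big(\frac57+o(1)\Big)n .$$
(This is a form of the bound $3/7$ on the limiting density of the balanced four-leaf tree in [5].) Since $\sum_\Delta w(\Delta)=1$ and $t_n\mathcal E(f)=1$, the first term is at most $5/7+o(1)$.

*The second term.* Put $h(T)=\sum_{\Delta\in T}w(\Delta)g(\Delta)$. Then $\mathrm Eg^2=\mathrm E[fh]$, so
$$(\mathrm Eg^2)^2\le\mathrm Eh^2\le\Big(\frac29+o(1)\Big)\mathrm Eg^2+Q,\qquad Q=\mathrm E\sum_{\Delta\ne\Delta'\in T}w(\Delta)w(\Delta')g(\Delta)g(\Delta').$$
It suffices to prove that $Q\to0$.

Write $d=(a,z)$ for the arc from vertex $a$ to vertex $a+z$, where $1\le z\le n-2$. Put
$$\nu(d)=\Pr(d\text{ is an arc of }M),\qquad\gamma(d)=\mathrm E[f;\ d\text{ is an arc of }M].$$
Since $M$ has three arcs, $\sum_d|\gamma(d)|\le3$ and $\sum_d\gamma(d)^2/\nu(d)\le3$. By (1),
$$\nu(d)\le Cn^{-3/2}z^{-1/2}\sum_{x+y=n-z}(xy)^{-1/2}\le Cn^{-3/2}z^{-1/2}.$$

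For every continuous function $\psi$ on $(\mathbb R/\mathbb Z)\times[0,1]$, we have
$$\sum_d\gamma(d)\,\psi(d/n)\to0.\tag{10}$$
To prove this, take a uniform set $X$ of $r$ sides containing the root, and pick three of its non-root sides uniformly. Outside an event of probability $3/n$, these can serve as the sides defining $M$. A vertex $a$ of $M$ corresponds to a vertex of their median in $T|_X$, whose label is the number of sides of $X$ between $0$ and $a$. By the Glivenko–Cantelli theorem, this number divided by $r$ approximates $a/n$ uniformly in probability, as $n\to\infty$ and then $r\to\infty$. So the sum of $\psi(d/n)$ over the arcs of $M$ is approximated in $L^2$ by a bounded function of $T|_X$ and the three independently chosen ranks. For fixed $r$, the correlation of such a function with $f$ tends to zero by (9). This proves (10).

Say that arcs $d=(a,z)$ and $d'=(a',z')$ *face* each other if they cover the boundary. They then overlap in two pieces, with $u,v\ge0$ sides, where $u+v=z+z'-n$. Two distinct triangles can occur together precisely when they have facing arcs, and the facing pair is then unique. The region between the triangles has $c_{u+v+1}$ triangulations. Therefore
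$$\frac{\Pr(\Delta,\Delta'\in T)}{\Pr(\Delta\in T)\Pr(\Delta'\in T)}=\kappa(d,d'):=\frac{c_{u+v+1}\,c_{n-1}}{c_z\,c_{z'}}\le C\Big(\frac{zz'}{n(u+v+1)}\Big)^{3/2}.$$
Setting $\kappa=0$ for other pairs of arcs, we have $Q=\sum_{d,d'}\kappa(d,d')\gamma(d)\gamma(d')$.

Fix $\delta>0$ and a continuous function $\chi:\mathbb R\to[0,1]$ equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. Split $\kappa=\kappa_0+\kappa_1$, where $\kappa_1=\kappa\,\chi(\min(u,v)/(\delta n))$. Given $d$, the pair $(u,v)$ determines $d'$. So for $n\ge1/\delta$,
$$\sum_{d'}\kappa_0(d,d')\,\nu(d')\le Cn^{-1/2}\sum_{\min(u,v)\le2\delta n}(u+v+1)^{-3/2}\le C\sqrt\delta .$$
The kernel $\kappa_0$ is symmetric, and
$$2|\gamma(d)\gamma(d')|\le\gamma(d)^2\frac{\nu(d')}{\nu(d)}+\gamma(d')^2\frac{\nu(d)}{\nu(d')}.$$
Hence $\kappa_0$ contributes at most $C\sqrt\delta$ to $|Q|$.

By the asymptotics of $c_m$, we have $\kappa_1(d,d')=K(d/n,d'/n)+o(1)$ uniformly. Here $K$ equals $(zz'/(u+v))^{3/2}\chi(\min(u,v)/\delta)$ on facing arcs of $\mathbb R/\mathbb Z$, and zero elsewhere. The cutoff makes $K$ continuous. By the Stone–Weierstrass theorem, $K$ is a uniform limit of finite sums of products $\psi(d)\psi'(d')$ of continuous functions. By (10) and $\sum_d|\gamma(d)|\le3$, the contribution of $\kappa_1$ tends to zero. Thus $\limsup|Q|\le C\sqrt\delta$ for every $\delta>0$, as required. □

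## 5 Entropy and the mixing time

Partition the vertices of a polygon with $n$ sides, by a fixed rule, into three intervals $A_1,A_2,A_3$ of at least $\lfloor n/3\rfloor$ vertices each. Every triangulation has exactly one triangle $\Theta$ with a vertex in each interval, namely the median of the three sides joining the intervals. We call $\Theta$ the *splitting triangle*. Each remaining cell misses one interval, so its size is at most $\frac23(n-2)$.

For $1\le k\le n$, split in this way recursively until all cells have size at most $k$. Let $D_k$ be the collection of splitting triangles used. Conditioning on $D_k$ is the same as conditioning on $T$ containing these triangles.

Two cells with sizes in $(k(3/2)^j,k(3/2)^{j+1}]$ cannot be nested. Hence
$$\text{at most }(n/k)(2/3)^j\text{ cells with sizes in this range are split.}\tag{11}$$
In particular $D_k$ has at most $3n/k$ triangles, and it divides the polygon into at most $12n/k$ cells, counting these triangles.

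### 5.1 The position of the splitting triangle

**Lemma 8** *For every set $B\subseteq A_1\times A_2\times A_3$ of triangles and every $f:\Omega_n\to\mathbb R$,*
$$\mathrm E[f^2;\ \Theta\in B]\le C\,\big(|B|/n^3\big)^{1/25}\,\big(n\mathcal E(f)+\mathrm Ef^2\big).$$

**Proof.** Put $\varepsilon=(|B|/n^3)^{1/25}$. We may assume that $B$ is nonempty and that $\varepsilon$ is smaller than a suitable absolute constant. Then $\varepsilon^7n\ge1$. Set
$$p=(\varepsilon^3n)^{-1/2},\qquad L=\lceil\varepsilon^7n\rceil .$$
We use two dissections. The first is $D=D_{\varepsilon n}$. The second, $D'$, contains each diagonal of $T$ independently with probability $p$. All triangulations have the same number of diagonals, so given $D'$, the triangulation is uniform among those containing $D'$.

Let $R$ be the cell of $D'$ containing $\Theta$. Every diagonal has one of the intervals strictly on one side of it, so $R$ is the only cell meeting all three intervals. Thus $R$ is determined by $D'$. So is the event
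$$G=\{\,|R|\le\varepsilon n,\text{ and }R\text{ has at least }L/2\text{ vertices in each }A_i\,\}.$$

*Step 1: $\Pr(G\mid D)\ge1/2$ for every value of $D$.* Apply Lemma 1(ii) in each cell of $D$ other than $\Theta$, from its side nearest $\Theta$. This gives
$$\mathrm E\big[|R|\ \big|\ D\big]\le1+\frac C\varepsilon\sum_{h\ge0}(h+1)(1-p)^h\le\frac C{\varepsilon p^2}=C\varepsilon^2n .$$
So $|R|>\varepsilon n$ with conditional probability at most $C\varepsilon$.

Next choose a boundary path $J$ of $L$ sides within $A_i$, with one end at the vertex of $\Theta$ in $A_i$. Let $s$ be a side of $J$. Every diagonal separating $s$ from $\Theta$ has an endpoint in $J$ between that vertex and $s$. The dual path from $\Theta$ to $s$ crosses at most $12/\varepsilon$ cells of $D$. In each of them, the sides where it enters and leaves are therefore separated by at most $L+1$ vertices of that cell.

By Lemma 1(i), the conditional expected number of diagonals separating $s$ from $\Theta$ is at most $C\sqrt L/\varepsilon$. So $s$ fails to be a side of $R$ with conditional probability at most $Cp\sqrt L/\varepsilon\le C\varepsilon$. By Markov's inequality, at least half the sides of $J$ are sides of $R$, except with probability $C\varepsilon$. This completes Step 1.

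*Step 2: $\Pr(\Theta\in B\mid D')\le C\varepsilon$ on $G$.* Let $x\le y\le z$ be the arc lengths of a possible splitting triangle, measured in sides of $R$. Any two of its arcs together cover one of the sets $A_i\cap R$, so $y\ge L/4$. By (1), the triangle has conditional probability at most $C(xy)^{-3/2}$. There are at most $6x$ such triangles with given $x,y$, because the shortest arc contains one of the three sides of $R$ that join different intervals.

The triangles with $x\le\varepsilon^2L$ therefore have total probability at most
$$C\sum_{x\le\varepsilon^2L}x^{-1/2}\sum_{y\ge L/4}y^{-3/2}\le C\varepsilon .$$
The other triangles of $B$ have total probability at most $C|B|(\varepsilon L)^{-3}\le C\varepsilon^{25}\varepsilon^{-24}=C\varepsilon$.

*Step 3.* Let $f_1=\mathrm E[f\mid D]$, and let $f_2$ be the average of $f$ over the triangulation of $R$, with $D'$ and the rest of $T$ fixed. By (2) and Theorem 7,
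$$\mathrm E(f-f_1)^2\le C\varepsilon n\,\mathcal E(f),\qquad\mathrm E[(f-f_2)^2;\,G]\le C\varepsilon n\,\mathcal E(f).$$
Both $f_1$ and $\Theta$ are determined by $D$. Using Step 1 and then Step 2,
$$\begin{aligned}\mathrm E[f^2;\Theta\in B]&\le2\,\mathrm E[f_1^2;\Theta\in B]+C\varepsilon n\,\mathcal E(f)\\&\le4\,\mathrm E[f_1^2;\Theta\in B,\,G]+C\varepsilon n\,\mathcal E(f)\\&\le8\,\mathrm E[f_2^2;\Theta\in B,\,G]+C\varepsilon n\,\mathcal E(f)\\&\le C\varepsilon\,\mathrm Ef^2+C\varepsilon n\,\mathcal E(f).\end{aligned}$$
The last line uses the independence of $f_2$ and $\Theta$ given $D'$, and $\mathrm Ef_2^2\le\mathrm Ef^2$. □

### 5.2 Logarithmic Sobolev inequalities at every scale

**Theorem 9** *There is an absolute constant $C_0\ge1$ such that, for all $n\ge3$ and $f:\Omega_n\to\mathbb R$,*

*(i) $\mathrm{Ent}f^2\le C_0\,n\,\mathcal E(f)$;*

*(ii) $\mathrm{Ent}f^2\le C_0\,k\,\mathcal E(f)+C_0\,(n/k)\,\mathrm Ef^2$ for every real $k$ with $1\le k\le n$.*

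*In particular, the log-Sobolev constant of $P$ is $\Omega(n^{-2})$.*

**Proof.** Suppose first that $\mathrm Ef^2=1$. Put $\rho(\Theta)=\mathrm E[f^2\mid\Theta]$ and $B_s=\{\rho>s\}$. By (1), each possible value of $\Theta$ has probability at least $1/(Cn^3)$. Markov's inequality then gives $|B_s|\le Cn^3/s$. For $\Lambda\ge1$, Lemma 8 yields
$$\mathrm{Ent}\,\rho\le\log\Lambda+\int_\Lambda^\infty\mathrm E[f^2;\Theta\in B_s]\,\frac{ds}s\le\log\Lambda+C\Lambda^{-1/25}\big(n\mathcal E(f)+1\big).$$
Take $\Lambda=\theta^{-25}$ with $0<\theta\le1$. The chain rule $\mathrm{Ent}f^2=\mathrm{Ent}\,\rho+\mathrm E\,\mathrm{Ent}(f^2\mid\Theta)$, together with (2) and homogeneity, shows that for every $f$,
$$\mathrm{Ent}f^2\le C\theta n\,\mathcal E(f)+C\Big(1+\log\frac1\theta\Big)\mathrm Ef^2+\mathrm E\sum_R\mathrm{Ent}_Rf^2.\tag{12}$$
The sum is over the cells cut off by $\Theta$.

(i) Let $L(m)$ be the least constant for which $\mathrm{Ent}f^2\le L(m)\mathcal E(f)$ on all polygons of size at most $m$. Thus $L(m)=0$ for $m<2$. Apply (12) to $f-\mathrm Ef$ with $\theta=1$. Each diagonal is interior to at most one cell, so Rothaus' inequality and Theorem 7 give
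$$L(m)\le L(2m/3)+Cm .$$
Hence $L(m)\le Cm$.

(ii) Apply (12) recursively in every cell $R$ of size greater than $k$, with $\theta=(k/|R|)^2$ and with the triangulation outside $R$ fixed. Apply (i) in the final cells. We collect the coefficients for a fixed $T$.

The split cells having a given diagonal in their interior are nested. Their sizes exceed $k$ and increase by factors of at least $3/2$. So the total coefficient of $(\nabla_ef)^2$ is at most
$$Ck+C\sum_Rk^2/|R|\le Ck,$$
where the sum is over the split cells with $e$ in their interior. By (11), the total coefficient of $f^2$ is at most
$$C\sum_{j\ge0}\frac nk\Big(\frac23\Big)^j(1+j)\le C\,\frac nk .\qquad\square$$

### 5.3 The mixing time

**Theorem 10** *There is an absolute constant $C$ such that, for all $n\ge4$ and $T,T'\in\Omega_n$, the lazy flip chain satisfies*

*(i) $P^t(T,T')/\pi(T')\le\exp(Cn^2/t)$ for $1\le t\le n^2$;*

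*(ii) $|P^t(T,T')/\pi(T')-1|\le C\exp(-t/(Cn^2))$ for $t\ge n^2$.*

*Consequently, for $0<\epsilon<1$,*
$$\tau(\epsilon)=O\big(n^2\log(2/\epsilon)\big).$$

**Proof.** Fix a starting state $T$, and put $u_t=P^t(T,\cdot)/\pi(\cdot)$ and $\ell_t=\log\mathrm Eu_t^2$. The sequence $\ell_t$ is nonincreasing, and $0\le\ell_t\le\log|\Omega_n|\le2n$.

Since $\mathrm Eu_t=1$, Jensen's inequality for the probability measure proportional to $u_t^2\pi$ gives
$$\mathrm{Ent}\,u_t^2\ge\ell_t\,\mathrm Eu_t^2 .$$
If $\ell_t\ge2C_0$, we may take $k=2C_0n/\ell_t$ in Theorem 9(ii). This yields
$$\mathcal E(u_t)\ge\frac{\ell_t^2}{4C_0^2n}\,\mathrm Eu_t^2 .$$
The eigenvalues of $P$ lie in $[0,1]$, so
$$\mathrm Eu_{t+1}^2\le\mathrm E[u_t\,Pu_t]=\mathrm Eu_t^2-\frac{\mathcal E(u_t)}{2(n-3)} .$$
Thus $\ell_{t+1}\le\ell_t-\ell_t^2/(8C_0^2n^2)$ whenever $\ell_t\ge2C_0$. At each such step, $1/\ell_t$ increases by at least $1/(8C_0^2n^2)$. Hence
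$$\ell_t\le\max\big(2C_0,\ 8C_0^2n^2/t\big),\qquad t\ge1.\tag{13}$$

Define $u'_t$ in the same way from the starting state $T'$. By reversibility,
$$P^{s+s'}(T,T')/\pi(T')=\mathrm E[u_su'_{s'}].$$
Take $s=\lfloor t/2\rfloor$ and $s'=\lceil t/2\rceil$. Cauchy–Schwarz and (13) prove (i) for $t\ge2$. For $t=1$, use $|\Omega_n|\le4^n$.

For (ii), put $s=\lfloor n^2/2\rfloor$. Then
$$\frac{P^t(T,T')}{\pi(T')}-1=\mathrm E\big[(u_s-1)\,P^{t-2s}(u'_s-1)\big].$$
By (13), the functions $u_s-1$ and $u'_s-1$ have $L^2(\pi)$ norm at most $C$. By Theorem 7, $P$ contracts functions of mean zero by a factor $1-1/(Cn^2)$. This proves (ii). The variation distance from $T$ is at most the maximum over $T'$ of the left side of (ii), which gives the bound on $\tau(\epsilon)$. □

**Remark 2.** Theorem 7 alone gives a mixing time of $O(n^3)$, and Theorem 9(i) gives $O(n^2\log n)$. The last logarithm is removed by Theorem 9(ii), which makes concentrated distributions spread faster. The constants are absolute, but the proof of Theorem 7 does not supply numerical values for them.

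## 6 Conclusions

The lazy flip chain on triangulations of a convex $n$-gon, and equivalently the rotation walk on binary trees, is uniformly close to equilibrium after $O(n^2)$ steps. This paper proves upper bounds only, and does not improve the $\Omega(n^{3/2})$ lower bound of [12].

The gain over path arguments comes from Proposition 4. Its bound is linear in the amount of rotation, whereas chaining one-step estimates by the triangle inequality would give a quadratic bound. It would be interesting to find similar bilinear estimates for other local chains with a cyclic symmetry, such as flips on dissections into polygons of a fixed larger size.
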